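# Projection-based $k$-NN rules with a fixed number of neighbors: robustness, consistency and rectifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random projection $k$-NN rule of Fraiman, Justel and Svarc projects a district of $M$ nearest neighbors on $N$ random directions and lets the $k$ closest projected points vote. They proved its consistency for $k\to\infty$. We keep $k$ fixed, and consider two classes in $\mathbb R^p$, $p\ge2$, with uniformly distributed directions.

Suppose that the law of the features gives no mass to sets of zero length. Then $M$ and $N$ can be chosen to make the rule consistent for every law of the labels if and only if the features give no mass to rectifiable curves. For odd $k$, and $M/n\to0$ slowly enough, the limiting error is that of the $k$-NN rule on the rectifiable part and that of the $kN$-NN rule on the rest. The equivalence extends to projections of any dimension $m<p$.

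If the features are regular of some dimension $d>1$, the rule with growing $M=o(n)$ and growing $N$ also stays consistent when an adversary adds any fixed multiple of $n$ mislabeled points in $o(n)$ sufficiently tight clusters. No classical $k$-NN rule has this property.

*Key words and phrases:* Besicovitch–Federer Theorem; Interpolation; Nearest Neighbors; Random Projections; Robustness.

## 1 Introduction

A nearest neighbor classifier faces two opposite demands. To average out the noise in the labels, it needs a number of neighbors $k$ that grows with the sample size (Cover and Hart, 1967; Stone, 1977). But a large $k$ gives every member of a nearby cluster of mislabeled observations its own vote.

Fraiman, Justel and Svarc (2008) proposed the RP$k$NN rule with such clusters in mind. It takes a large set of neighbors, called the district, and applies the $k$-NN rule to random projections of that set. They illustrated its robustness by simulation and proved universal consistency for $k\to\infty$ and districts of size proportional to $k$. The classical rule has the same guarantee, so their theorem leaves open what is gained by projecting.

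We show that projecting removes the need for $k\to\infty$, and we identify the geometric obstruction. Let $\mu$ be the law of the features, fix $k$, and project on uniformly distributed lines.

* If $\mu$ gives no mass to sets of zero length, the rule can be made consistent for all laws of the labels exactly when $\mu$ gives no mass to rectifiable curves (Theorem 4).
* For the same laws, odd $k$ and suitably large districts, $N$ directions multiply the effective number of neighbors by $N$ on the unrectifiable part of $\mu$. They change nothing on the rectifiable part (Theorem 5).
* If $\mu$ is regular of dimension $d>1$, consistency survives the addition of $o(n)$ tight clusters with $O(n)$ adversarial points in total, even when these form most of the sample (Theorem 1). The classical rule fails for every sequence $k_n$ (Proposition 1).

For example, take $k=1$, districts of size $n/\log n$ and $N\to\infty$. This rule reproduces every training label. Yet it is consistent whenever $\mu$ gives no mass to sets of Hausdorff dimension at most one (Theorem 6). It needs no density, no smoothness and no knowledge of the dimension.

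Nearest neighbor ensembles over random subspaces were studied experimentally by Ho (1998). Cannings and Samworth (2017) bound the excess risk of a projection ensemble through that of its members, which does not vanish for fixed $k$ and noisy labels. Bagged 1-NN rules become consistent by using a vanishing fraction of the sample in each member (Hall and Samworth, 2005; Biau, Devroye and Lugosi, 2008). Layered nearest neighbors are consistent without subsampling when there is a density in dimension at least two (Biau and Devroye, 2010).

Consistent interpolating rules have also been obtained from singular kernels, for features with a density (Devroye, Györfi and Krzyżak, 1998; Belkin, Rakhlin and Tsybakov, 2019). Wang and Scott (2022) extend this to densities on a known manifold, and on the sphere they realize the rule as a weighted ensemble. These works give sufficient conditions. Here we obtain necessary and sufficient ones, which include singular distributions with unknown support.

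Section 2 defines the rules and Section 3 treats robustness. Section 4 gives a consistency criterion for every nonatomic $\mu$, which Section 5 translates into geometry. Section 6 deals with the choice of the district.

## 2 Classification Rules

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^p\times\{0,1\}$. Throughout, the law $\mu$ of $X$ has no atoms. Write $\eta(x)=P(Y=1\mid X=x)$. Let $L^*=E\min(\eta(X),1-\eta(X))$ be the Bayes error and $L_n$ the conditional error probability of a rule. We call the rule *consistent for $\mu$* if $EL_n\to L^*$ for every measurable $\eta$.

Balls $B(x,s)$ are closed. The measure $\mu$ is *$d$-regular*, for $d>0$, if

$$0<\liminf_{s\to0}s^{-d}\mu(B(x,s))\le\limsup_{s\to0}s^{-d}\mu(B(x,s))<\infty\quad\text{for $\mu$-almost all }x.$$

This covers all densities on $\mathbb R^p$, with $d=p$, and all densities on $d$-dimensional $C^1$ submanifolds. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

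### 2.1 $k$-NN rules

Let $\ell_j(q)$ be the probability that the majority of $j$ independent Bernoulli$(q)$ variables, with ties decided by a fair coin, differs from a further independent Bernoulli$(q)$ variable. Put $\ell_\infty(q)=\min(q,1-q)$.

For fixed odd $k$, the error of the $k$-NN rule tends to $E\ell_k(\eta(X))$. This exceeds $L^*$ unless $\eta(X)\in\{0,1/2,1\}$ almost surely (Devroye, Györfi and Lugosi, 1996, Chapter 5).

### 2.2 Projection-based rules

Fix $k\ge1$ and $1\le m<p$. Let $G,G',G_1,G_2,\dots$ be independent orthogonal projections onto uniformly distributed $m$-dimensional subspaces, independent of the data. The rule has parameters $M=M_n\in\{k,\dots,n\}$ and $N=N_n\ge1$. At a point $x$ it works as follows.

1. The district of $x$ consists of its $M$ nearest neighbors.
2. Each $G_a$, $a\le N$, selects the set $I(x,G_a)$ of the $k$ indices in the district with smallest $|G_a(X_i-x)|$.
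3. The votes are averaged:
$$W_i(x)=\frac1{kN}\sum_{a=1}^N\mathbf 1\{i\in I(x,G_a)\},\qquad \eta_n(x)=\sum_iW_i(x)Y_i .$$
4. The rule predicts $1$ if $\eta_n(x)>1/2$ and $0$ if $\eta_n(x)<1/2$. Otherwise it follows a fair coin tossed in advance.

Ties in distances are broken by independent uniform marks attached to the observations. The case $m=1$ is the RP$k$NN rule with uniform directions. As in the consistency theorem of Fraiman, Justel and Svarc, no direction is rejected.

We write $I=I(X,G)$ and $I'=I(X,G')$. The distances from $X$ to its first and $M$-th neighbors are $D$ and $R$. Recall that $R\to0$ in probability if $M/n\to0$, and that

$$EL_n-L^*\le2E|\eta_n(X)-\eta(X)|\tag{2.1}$$

(Devroye, Györfi and Lugosi, 1996, Lemma 5.1 and Theorem 2.2). The latter inequality also holds with both sides restricted to an event $\{X\in K\}$. For $v\neq0$ we have

$$P(|Gv|\le t|v|)\le Ct^m\tag{2.2}$$

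(Mattila, 1995, Lemma 3.11). In particular, $G$ is almost surely injective on any given finite set.

Let $F(r,t)$ be the event that fewer than $k$ indices $i$ satisfy both $|X_i-X|\le r$ and $|G(X_i-X)|\le t$.

**Lemma 1.** *Given $G$, suppose that a Borel set $K$ is covered by $Q$ Borel sets of diameter at most $r$, whose images under $G$ have diameter at most $t$. Then $P(X\in K,\,F(r,t)\mid G)\le kQ/n$.*

**Proof.** Make the sets disjoint. On the event in question, $X$ falls in a set containing at most $k$ of the points $X,X_1,\dots,X_n$. At most $kQ$ of these $n+1$ exchangeable points can do so. ∎

## 3 Robustness against clusters of wrong labels

A *contamination with parameters $(T,b_n,\rho_n)$* adds to the sample at most $Tn$ labeled points, lying in a union of at most $b_n$ balls of radius $\rho_n$. The added points, labels and marks may depend on the whole training sample, but not on $(X,Y)$ or on the projections. The rule is run on the enlarged sample without knowing which points were added.

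**Proposition 1.** *Let $\mu$ be uniform on $[0,1]^p$ and $\eta\equiv1/4$. For every sequence $1\le k_n\le n$, there is a contamination with $T=3$, $b_n=o(n)$ and $\rho_n=0$ under which the error of the $k_n$-NN rule does not tend to $L^*$.*

**Proof.** If $k_n=j$ along a subsequence, add nothing. The error along it is $\ell_j(1/4)>1/4$.

Otherwise $k_n\to\infty$. Put $s=\lfloor\sqrt{k_n}\rfloor$, draw $b_n=\lfloor3n/s\rfloor$ independent sites from $\mu$, and place $s$ points with label $1$ at each. Consider the $\lfloor k_n/3\rfloor$ sites, original or added, that are nearest to $X$. The number of added sites among them is hypergeometric, with mean asymptotic to $k_n/s\to\infty$ and variance at most its mean.

So, with probability tending to one, these sites carry more than $2k_n/3$ added points and at most $k_n/3$ original ones. The added points then win the vote, and the error tends to $3/4$. ∎

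**Theorem 1.** *Let $\mu$ be $d$-regular with $d>m$. Fix $k$, and let $M\to\infty$, $M/n\to0$ and $N\to\infty$. Then $EL_n\to L^*$ for every $\eta$ and every contamination with fixed $T<\infty$, $b_n=o(n)$ and*

$$\rho_n=n^{-1/d}M^{1/d-1/m}.$$

The typical distance between neighboring observations is $n^{-1/d}$. Since $M$ may grow arbitrarily slowly, any prescribed cluster radius of smaller order can be accommodated.

**Proof of Theorem 1.** Fix $\varepsilon>0$. Choose $A\ge1$ and a Borel set $K$ with $\mu(K)>1-\varepsilon$ such that

$$s^d/A\le\mu(B(x,s))\le As^d\qquad(x\in K,\ 0<s\le1).$$

Then $\mu(K\cap B(z,s))\le A(2s)^d$ for all $z$ and $s$. Put $r_n=(M/n)^{1/d}$, so that $\rho_n=r_nM^{-1/m}$.

*Step 1: the added points rarely vote.* Let $\tilde R$ be the radius of the district in the enlarged sample. Markov's inequality gives

$$P(X\in K,\ \tilde R\le r_n/\lambda)\le(T+1)A(2/\lambda)^d .$$

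For $X\in K$ and large $n$, the number of original points in $B(X,\lambda r_n)$ is binomial with mean at least $M\lambda^d/A$. We can therefore fix $\lambda\ge1$ such that, for large $n$,

$$P\big(X\in K,\ \tilde R\notin(r_n/\lambda,\lambda r_n]\big)\le\varepsilon .$$

The lower bound on masses shows that $K$ is covered by $CA(\lambda/r_n)^d$ sets of diameter at most $r_n/\lambda$. Cut each of them into $C(1+M^{1/m}/(\lambda\Lambda))^m$ pieces whose projections have diameter at most $\Lambda\rho_n$. By Lemma 1,

$$P\big(X\in K,\ F(r_n/\lambda,\Lambda\rho_n)\big)\le CA\lambda^d\big(M^{-1}+(\lambda\Lambda)^{-m}\big),$$

where $F$ refers to the original points. Fix $\Lambda\ge1$ so that this is at most $\varepsilon$ for large $n$.

Summing (2.2) over dyadic shells around any point $z$, and using $d>m$ and $\rho_n^mr_n^{d-m}=1/n$, we obtain

$$P\big(X\in K,\ |X-z|\le2\lambda r_n,\ |G(X-z)|\le2\Lambda\rho_n\big)\le C'/n.\tag{3.1}$$

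Here $C'$ depends on $A,\lambda,\Lambda$. If $z\in K$, the condition $X\in K$ may be dropped.

Call a point $y$ a *candidate* for $G$ if $X\in K$, $|y-X|\le\lambda r_n$ and $|G(y-X)|\le\Lambda\rho_n$. Applying (3.1) to the centers of the contaminating balls shows that some added point is a candidate with probability at most $C'b_n/n\to0$. Thus, for large $n$, with probability at least $1-4\varepsilon$ all the points selected by $G$ are original points and candidates.

*Step 2: bias.* Let $\mathcal C(G)$ index the original candidates. For measurable $f\ge0$, the two forms of (3.1) give

$$E\sum_{i\in\mathcal C(G)}\big(f(X_i)+f(X)\big)\le2C'\int f\,d\mu .\tag{3.2}$$

Take $f=|\eta-h|$, with $h$ uniformly continuous and close to $\eta$ in $L^1(\mu)$. Since $\lambda r_n\to0$ and $E|\mathcal C(G)|\le C'$, it follows that

$$E\sum_{i\in\mathcal C(G)}|\eta(X_i)-\eta(X)|\to0.\tag{3.3}$$

*Step 3: noise.* The original points in the district are the $j^*$ nearest original neighbors of $X$, for some $j^*$. Through the contamination, $j^*$ may depend on the labels, so we need a bound that is uniform in $j$.

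Let $I^{j}(G)$ consist of the $k$ indices with smallest projected distance among the members of $\mathcal C(G)$ that are also among the $j$ nearest original neighbors. If there are fewer than $k$, take them all. Put

$$V_i(j)=\frac1{kN}\sum_a\mathbf 1\{i\in I^j(G_a)\},\qquad v_i=\frac1{kN}\sum_a\mathbf 1\{i\in\mathcal C(G_a)\},\qquad\sigma=\sum_iv_i .$$

These quantities depend neither on the labels nor on the contamination, and $E\sigma\le C'$. By Step 1 and (3.3),

$$E|\eta_n(X)-\eta(X)|\le8\varepsilon+o(1)+E\max_j\Big|\sum_iV_i(j)\big(Y_i-\eta(X_i)\big)\Big| .\tag{3.4}$$

If $i$ is the $j$-th original neighbor, then $\|V(j)-V(j-1)\|_1\le2v_i$. Hence there are at most $1+2\sigma/\varepsilon$ of the vectors $V(j)$ that approximate all the others within $\varepsilon$ in $\ell^1$. Each satisfies $\|V(j)\|_1\le1$ and $\|V(j)\|_2^2\le\max_iv_i$. Conditioning on the features, marks and projections, we bound the last term of (3.4) by

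$$\varepsilon+E\min\Big(1,\ (1+2\sigma/\varepsilon)\max_iv_i^{1/2}\Big).$$

It remains to show that $\max_iv_i\to0$ in probability. Let $p_i$ be the probability that $i\in\mathcal C(G)$, given $X,X_1,\dots,X_n$. The conditional mean of $\sum v_i^2$ is at most $(N^{-1}+\max p_i)\sum p_i$, and $E\sum p_i\le C'$. By (2.2),

$$\max_i p_i\le C(\Lambda\rho_n/D)^m\mathbf 1\{X\in K\}.$$

This tends to zero in probability, because for every $u>0$

$$P(X\in K,\ D\le u\rho_n)\le Au^dM^{1-d/m}\to0 .$$

So the limit superior of (3.4) is at most $9\varepsilon$, and (2.1) completes the proof. ∎

## 4 Consistency with a fixed number of neighbors

From now on there is no contamination. Since $M/k$ may be unbounded, Stone's lemma for the district no longer controls the bias. We use the following substitute, which combines the cone argument of Stone (1977) with the randomness of the projection. Its constants depend only on $p,m,k$.

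**Lemma 2.** *Let $x_0,\dots,x_n$ be distinct points and $0<\varepsilon\le1/8$. Let $I_j$ be the set selected by $G$ for $x_j$ when the other points form the training sample. There is a random set of indices $\mathcal B$ with*

$$E|\mathcal B|\le C(n+1)\,\varepsilon\log(1/\varepsilon)$$

*such that, almost surely, each $i$ belongs to $I_j$ for at most $C\varepsilon^{-p}$ indices $j\notin\mathcal B$.*

**Proof.** Let $R_j>0$ be the radius of the district of $x_j$. Then $|R_i-R_j|\le|x_i-x_j|$. Assume that $G$ is injective on the points. Cover $\mathbb R^p$, and the range of $G$, by boundedly many cones within which all angles are less than $\pi/3$. For nonzero $u,v$ in one cone,

$$|v|\le|u|\ \Longrightarrow\ |u-v|<|u|.\tag{4.1}$$

Fix $i$. We first observe the following.

(∗) *A set $\mathcal T$ of indices such that $i\in I_j$ and $|x_l-x_j|<R_j$ for all $j,l\in\mathcal T$ has at most $C$ elements.*

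Indeed, suppose that $k+1$ of the vectors $G(x_j-x_i)$, $j\in\mathcal T$, share a cone, and let $j$ give the longest. The other $k$ points lie in the district of $x_j$. By (4.1), they are closer to $x_j$ in projection than $x_i$ is. This contradicts $i\in I_j$.

We now divide the indices $j$ with $i\in I_j$ into three types.

*Type 1: $R_i>\varepsilon R_j$.* Since $|x_i-x_j|\le R_j$, we have $R_j\ge R_i/2$ and $x_j\in B(x_i,R_i/\varepsilon)$. Cover this ball by $C\varepsilon^{-p}$ sets of diameter less than $R_i/2$. By (∗), there are at most $C\varepsilon^{-p}$ such indices.

*Type 2: $|G(x_j-x_i)|>\varepsilon R_j$.* Group these indices according to the cones containing $x_j-x_i$ and $G(x_j-x_i)$. In a group with more than $k$ members, set aside the $k$ points closest to $x_i$, and let $u$ be the largest of their distances to $x_i$.

Suppose that a remaining $j$ has $|x_j-x_i|\ge u/\varepsilon$. Every $l$ set aside then satisfies

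$$|G(x_l-x_i)|\le u\le\varepsilon R_j<|G(x_j-x_i)|.$$

By (4.1), $x_l$ is closer to $x_j$ than $x_i$ is, both before and after projection. This contradicts $i\in I_j$. So the remaining points lie in $B(x_i,u/\varepsilon)$, and they have $R_j\ge u$. Covering this ball by sets of diameter less than $u$ and applying (∗) again gives the bound $C\varepsilon^{-p}$.

*Type 3: $R_i\le\varepsilon R_j$ and $|G(x_j-x_i)|\le\varepsilon R_j$.* Let $\mathcal B$ be the set of $j$ for which this happens with some $i\in I_j$. We must bound $E|\mathcal B|$.

Scan the balls $B(x_s,R_s)$ by increasing radius, keeping each one that is disjoint from those already kept. The set $Z$ of kept indices has at most $(n+1)/(M+1)$ elements. Every $x_i$ is within $2R_i$ of a point $x_s$ with $s\in Z$.

Order $Z$ by repeatedly taking a point farthest from its predecessors (Gonzalez, 1985). Let $e_s$ be the distance from $x_s$ to its predecessors, with $e_s=\infty$ for the first point. For every $r>0$, the points with $e_s>r$ are more than $r$ apart, and every point indexed by $Z$ is within $r$ of one of them.

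Call $(j,s)$ *admissible* if $s\in Z$, $e_s>\varepsilon R_j$ and $R_j/2\le|x_s-x_j|\le2R_j$. This notion does not depend on $G$. For a pair $(i,j)$ of type 3, there is $s\in Z$ with $e_s>\varepsilon R_j$ and $|x_s-x_i|\le3\varepsilon R_j$. Since $(1-\varepsilon)R_j\le|x_i-x_j|\le R_j$, the pair $(j,s)$ is admissible, and

$$|G(x_s-x_j)|\le4\varepsilon R_j\le8\varepsilon|x_s-x_j|.$$

By (2.2), this has probability at most $C\varepsilon$ for each admissible pair.

Finally we count the admissible pairs. Each $j$ has at most one with $e_s>4R_j$. For the others, fix $s$. Then $R_j\in[e_s/4,e_s/\varepsilon)$, an interval covered by $C\log(1/\varepsilon)$ ranges $[r,2r)$. The points $x_j$ belonging to one range lie in $B(x_s,4r)$. At most $M$ of them lie in any set of diameter less than $r$, so there are at most $CM$. The number of admissible pairs is therefore at most

$$n+1+C|Z|M\log(1/\varepsilon)\le C(n+1)\log(1/\varepsilon).\qquad∎$$

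**Lemma 3.** *If $M/n\to0$, then $E\sum_{i\in I}|\eta(X_i)-\eta(X)|\to0$ for every measurable $\eta$.*

**Proof.** Apply Lemma 2 to the exchangeable points $X,X_1,\dots,X_n$. For measurable $0\le f\le1$ it gives

$$E\sum_{i\in I}f(X_i)\le C\varepsilon^{-p}\int f\,d\mu+C\varepsilon\log(1/\varepsilon).$$

Take $f=|\eta-h|$, with $h:\mathbb R^p\to[0,1]$ uniformly continuous. The conclusion holds for $h$, because $R\to0$ in probability. Now let $\int f\,d\mu\to0$, and then $\varepsilon\to0$. ∎

The variance is governed by the probability that two projections select a common point. Put

$$\kappa_n(K)=P(X\in K,\ I\cap I'\ne\emptyset),\qquad\kappa_n=\kappa_n(\mathbb R^p).$$

**Theorem 2.** *Let $\mu$ be nonatomic, $k$ fixed, $M/n\to0$ and $N\to\infty$. The rule is consistent for $\mu$ if and only if $\kappa_n\to0$. The condition $\kappa_n\to0$ is necessary for arbitrary sequences $M$ and $N$.*

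**Proof of Theorem 2.** Write $W_i=W_i(X)$, and note that

$$\sum_iW_i^2=(kN)^{-2}\sum_{a,b}|I(X,G_a)\cap I(X,G_b)|.\tag{4.2}$$

The weights do not depend on the labels. Hence Lemma 3 gives, for every Borel set $K$,

$$E\,\mathbf 1\{X\in K\}|\eta_n(X)-\eta(X)|\le o(1)+\big(N^{-1}+\kappa_n(K)\big)^{1/2}.\tag{4.3}$$

With (2.1), this proves sufficiency.

Conversely, (4.2) gives $E\max W_i\ge E\sum W_i^2\ge\kappa_n/k^2$. If $\kappa_n\not\to0$, there is $w\in(0,1/2)$ with $P(\max W_i\ge w)\ge w$ along a subsequence. Take $\eta\equiv q$, where $q\in[1/4,1/2)$ and $w+q(1-w)>1/2$.

Condition on the weights, suppose that $W_j\ge w$, and put $\xi=\sum_{i\ne j}W_i(Y_i-q)$. Then $E\xi=0$ and $E\xi^4\le3(E\xi^2)^2$. Either $\xi\equiv0$, or the Cauchy–Schwarz and Hölder inequalities give

$$P(\xi\ge0)\ge\frac{(E|\xi|)^2}{4E\xi^2}\ge\frac{(E\xi^2)^2}{4E\xi^4}\ge\frac1{12}.$$

If $Y_j=1$ and $\xi\ge0$, the rule predicts $1$. Thus $EL_n-L^*\ge(1-2q)wq/12$ along the subsequence. ∎

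## 5 Consistency and rectifiability

Let $\mathcal H^m$ be $m$-dimensional Hausdorff measure, so that $\mathcal H^1$ is length. We write $\mu\ll\mathcal H^m$ if $\mu$ vanishes on $\mathcal H^m$-null sets. This allows $\mu$ to have components of any dimension from $m$ to $p$.

Among the countable unions of Lipschitz images of $\mathbb R^m$, choose one, $S$, of maximal $\mu$-measure. We call it the *rectifiable part* of $\mu$. Every Lipschitz image of $\mathbb R^m$ meets $S^c$ in a $\mu$-null set.

Our main tool is the following projection theorem (Mattila, 1995, Theorem 18.1).

**Theorem 3. (Besicovitch–Federer)** *Let $K\subset\mathbb R^p$ be compact, with $\mathcal H^m(K)<\infty$. If $\mathcal H^m(K\cap\Gamma)=0$ for every Lipschitz image $\Gamma$ of $\mathbb R^m$, then $\mathcal H^m(G(K))=0$ almost surely.*

We also use two standard facts. Put $\Theta^a(x)=\limsup_{s\to0}s^{-a}\mu(B(x,s))$.

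* (F1) If $\Theta^a\ge u$ on a Borel set $K$, then $\mu(K)\ge c_a u\,\mathcal H^a(K)$, with $c_a>0$ (Mattila, 1995, Theorem 6.9).
* (F2) Up to an $\mathcal H^m$-null set, a Lipschitz image of $\mathbb R^m$ is covered by countably many $m$-dimensional $C^1$ submanifolds (Federer, 1969, 3.2.29).

To bound $\kappa_n$, note that if $R>r$ and $F(r,t)$ fails for $G'$, then every index in $I'$ satisfies $|G'(X_i-X)|\le t$. The $k$ points indexed by $I$ do not depend on $G'$, and lie at distance at least $D$ from $X$. So (2.2) gives, for all $r,s,t>0$,

$$\kappa_n(K)\le P(X\in K,R\le r)+P(X\in K,F(r,t))+\int_K\min\{1,n\mu(B(x,s))\}\,d\mu+C(t/s)^m.\tag{5.1}$$

The third term bounds $P(X\in K,\,D\le s)$.

**Lemma 4.** *If $\mu\ll\mathcal H^m$, there is a sequence $\delta_n\to0$, depending only on $\mu,k,m$, such that $\kappa_n(S^c)\to0$ whenever $M\ge\delta_nn$.*

**Proof.** By a diagonal argument, it suffices to fix $\delta>0$ and prove convergence uniformly in $M\ge\delta n$. Since $\mu$ has no atoms, there is $r>0$ with $\sup_x\mu(B(x,r))<\delta/2$. The first term of (5.1) then tends to zero uniformly, and the others do not depend on $M$.

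By (F1), the set $\{\Theta^m=\infty\}$ is $\mathcal H^m$-null, and hence $\mu$-null. Up to arbitrarily small measure, $S^c$ is therefore the union of two compact sets

$$K_0\subset\{\Theta^m=0\},\qquad K_1\subset S^c\cap\{u\le\Theta^m<\infty\},\quad u>0 .$$

For $K_0$, take $t=\Lambda n^{-1/m}$ and $s=\Lambda t$. Lemma 1 applies with $Q\le C(K_0,r)t^{-m}$, so the second and fourth terms of (5.1) are $O(\Lambda^{-m})$. The third tends to zero by dominated convergence. Letting $\Lambda\to\infty$ gives $\kappa_n(K_0)\to0$.

For $K_1$, fact (F1) shows that $\mathcal H^m(K_1)<\infty$, and that $\mathcal H^m(K_1\cap\Gamma)\le C\mu(K_1\cap\Gamma)=0$ for every Lipschitz image $\Gamma$. By Theorem 3, the compact set $G(K_1)$ is almost surely null, so it meets only $o(t^{-m})$ cubes of a grid of diameter $t$ as $t\to0$.

Take $s=\varepsilon n^{-1/m}$ and $t=\varepsilon s$. For almost every $G$, Lemma 1 applies with $Q=o(n)$, so the second term of (5.1) tends to zero by bounded convergence. Consequently,

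$$\limsup_n\ \sup_{M\ge\delta n}\kappa_n(K_1)\le\int_{K_1}\min\{1,\varepsilon^m\Theta^m\}\,d\mu+C\varepsilon^m .$$

Let $\varepsilon\to0$. ∎

The next lemma goes in the opposite direction. Let $\mathcal S_G(x,t)=\{y:|G(y-x)|\le t\}$, a set that contains $B(x,t)$.

**Lemma 5.** *Let $d>0$. Suppose that, for $x$ in a set of positive $\mu$-measure, $\liminf_{t\to0}t^{-d}\mu(B(x,t))>0$ and $t^{-d}\mu(\mathcal S_G(x,t))$ is bounded in probability as $t\to0$. Then $\liminf\kappa_n>0$ for every sequence $M$.*

**Proof.** Fix such an $x$ and put $t=n^{-1/d}$. There is $A=A(x)$ such that, for large $n$, we have $n\mu(\mathcal S_G(x,t))\le A$ with probability at least $1/2$. Given such a $G$, the probability that $\mathcal S_G(x,t)$ contains exactly one observation, and that this observation lies in $B(x,t)$, is

$$n\mu(B(x,t))\big(1-\mu(\mathcal S_G(x,t))\big)^{n-1}\ge c(x)>0 .$$

That observation is the nearest neighbor of $x$, and it is selected. Let $i_1$ index the nearest neighbor of $X$. Fatou's lemma gives $\liminf P(i_1\in I)>0$. Since $I$ and $I'$ are independent and identically distributed given the data, $\kappa_n\ge P(i_1\in I)^2$. ∎

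**Theorem 4.** *Let $\mu\ll\mathcal H^m$ and fix $k$. The following are equivalent.*

*(i) $\mu$ gives no mass to any Lipschitz image of $\mathbb R^m$.*

*(ii) The rule is consistent for $\mu$ for some sequences $M$ and $N$.*

*(iii) There is $\delta_n\to0$ such that the rule is consistent for $\mu$ whenever $N\to\infty$ and $\delta_n\le M/n\to0$.*

**Proof of Theorem 4.** Lemma 4 and Theorem 2 show that (i) implies (iii), which clearly implies (ii).

Suppose that (i) fails. By (F2), $\mu(\Gamma)>0$ for some $m$-dimensional $C^1$ submanifold $\Gamma$ of finite area. Differentiating $\mu$ with respect to $\mathcal H^m|_\Gamma$ shows that $t^{-m}\mu(B(x,t))$ has a positive finite limit for $\mu$-almost all $x\in\Gamma$.

By Fubini's theorem, almost every $G$ is injective on the tangent plane at $\mathcal H^m$-almost every point of $\Gamma$. Near such points, $G|_\Gamma$ is a diffeomorphism. Thus the image of $\mu|_\Gamma$ under $G$ is absolutely continuous with respect to Lebesgue measure on the range of $G$.

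The image of the whole of $\mu$ is a finite measure, so it has a finite derivative Lebesgue-almost everywhere. It therefore has one at $Gx$ for $\mu$-almost all $x\in\Gamma$. By Fubini's theorem again, for $\mu$-almost all $x\in\Gamma$ the quantity $t^{-m}\mu(\mathcal S_G(x,t))$ almost surely has a finite limit. Lemma 5, with $d=m$, and Theorem 2 now show that (ii) fails. ∎

Dimension alone therefore does not decide consistency. For $m=1$, the rule cannot be consistent for the uniform law on a circle. It can be consistent for the natural measure on the four-corner Cantor set, which also has positive finite length but meets each rectifiable curve in a null set.

For projections on lines we can compute the limiting error.

**Theorem 5.** *Let $m=1$, $\mu\ll\mathcal H^1$ and $k$ odd. Suppose that $\delta_n\le M/n\to0$, with $\delta_n$ as in Lemma 4. If $N$ is constant, then for every $\eta$*

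$$\lim_{n\to\infty}EL_n=\int_S\ell_k(\eta)\,d\mu+\int_{S^c}\ell_{kN}(\eta)\,d\mu .$$

*If $N\to\infty$, the same holds with $\ell_\infty$ in place of $\ell_{kN}$.*

**Proof of Theorem 5.** We start with $S^c$. If $N\to\infty$, apply Lemma 4, (4.3) and (2.1). If $N$ is constant, Lemma 4 shows that on $\{X\in S^c\}$ the $N$ selected sets are pairwise disjoint, except with probability $o(1)$. By Lemma 3, their labels can be coupled to agree with conditionally independent Bernoulli$(\eta(X))$ variables, except with probability $o(1)$. This gives the second integral.

Let $I_0$ index the $k$ nearest neighbors of $X$. For the first integral, we claim that

$$P(X\in S,\ I\ne I_0)\to0.\tag{5.2}$$

Assume this for the moment. By Markov's inequality, on $\{X\in S\}$ the fraction of directions that do not select $I_0$ is less than $1/(2k)$, except with probability $o(1)$. Since $k$ is odd, the rule then agrees with the $k$-NN rule. The same coupling, using Lemma 3 with $M=k$, gives the first integral.

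By (F2), it suffices to prove (5.2) with $S$ replaced by a compact embedded $C^1$ arc $\Gamma$. Let $\tau$ be its unit tangent and write $\mu|_\Gamma=h\,\mathcal H^1|_\Gamma$. Condition on a unit vector $\theta$ spanning the range of $G$. For almost every $\theta$, we have $\langle\theta,\tau\rangle\ne0$ almost everywhere on $\Gamma$. Passing to countably many subarcs, we may assume that $|\langle\theta,\tau\rangle|\ge c>0$ on $\Gamma$. It also suffices to consider $X\in K=\Gamma\cap\{h\le A\}$, for fixed $A$.

For every $z$, the set $\{x\in K:|\langle\theta,x-z\rangle|\le t\}$ has $\mu$-measure at most $2At/c$. If $\Gamma_\rho$ is the $\rho$-neighborhood of $\Gamma$, it follows that

$$P\big(X\in K,\ \exists i:\ X_i\in\Gamma_\rho\setminus\Gamma,\ |\langle\theta,X_i-X\rangle|\le\Lambda/n\big)\le\frac{2A\Lambda}{c}\,\mu(\Gamma_\rho\setminus\Gamma).\tag{5.3}$$

For fixed $\Lambda$, the right side tends to zero with $\rho$.

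Let $D_j$ be the distance from $X$ to its $j$-th neighbor. For $\mu$-almost all $x\in\Gamma$, we have $h(x)>0$ and $\mu(B(x,s))\sim2h(x)s$. Given $X=x$, the pair $2h(x)n(D_k,D_{k+1})$ therefore converges in law to two consecutive arrival times of a unit Poisson process.

Choose $\Lambda$ large, then $\varepsilon$ and $\rho$ small, and then $n$ large. On $\{X\in K\}$, outside an event of arbitrarily small probability, the event in (5.3) fails and

$$D_k\le\Lambda/n,\qquad D_{k+1}\ge(1+\varepsilon)D_k,\qquad R<\rho .$$

The points of $I_0$ then lie on $\Gamma$, and are closer to $X$ in projection than all district points off $\Gamma$. Finally,

$$\frac{|\langle\theta,y-x\rangle|}{|y-x|}\to|\langle\theta,\tau(x)\rangle|>0\quad\text{as }y\to x\text{ along }\Gamma.$$

Since $R\to0$ in probability and $D_{k+1}\ge(1+\varepsilon)D_k$, the points of $I_0$ are also closer in projection than the other district points on $\Gamma$, except with probability $o(1)$. This proves (5.2). ∎

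## 6 The size of the district

The sequence $\delta_n$ above depends on $\mu$. It can be replaced by an explicit choice above the critical dimension, and by data splitting in general.

**Theorem 6.** *Fix $k$ and let $N\to\infty$.*

*(a) Suppose that $\mu$ gives no mass to sets of Hausdorff dimension at most $m$. The rule is consistent for $\mu$ whenever $M/n\to0$ and $\log M/\log n\to1$.*

*(b) Suppose that $\mu$ is $d$-regular. If $d>m$, the rule is consistent for $\mu$ whenever $M\to\infty$ and $M/n\to0$. If $d<m$, no sequences $M$ and $N$ make it consistent for $\mu$.*

*(c) Train on half of the sample, and choose $M$ to minimize the error on the other half. The resulting rule is consistent for every $\mu\ll\mathcal H^m$ that satisfies condition (i) of Theorem 4.*

**Proof of Theorem 6.** (a) By (F1), the set where $\Theta^a=\infty$ for all rational $a>m$ has dimension at most $m$, so it is $\mu$-null. Hence there is a bounded set $K$, of measure arbitrarily close to one, and constants $A$ and $a>m$, such that $\mu(B(x,s))\le As^a$ for $x\in K$ and all $s>0$. In (5.1), take

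$$r=\Big(\frac{\varepsilon M}{An}\Big)^{1/a},\qquad s=\varepsilon n^{-1/a},\qquad t=\varepsilon s .$$

The first term is at most $\varepsilon$, by Markov's inequality. Lemma 1 applies with $Q\le Cr^{-p}t^{-m}=n^{m/a+o(1)}=o(n)$. Thus $\limsup\kappa_n(K)\le\varepsilon+A\varepsilon^a+C\varepsilon^m$. It follows that $\kappa_n\to0$, and Theorem 2 applies.

(b) The case $d>m$ is Theorem 1 with $T=0$. If $d<m$, then for $\mu$-almost all $x$, summing (2.2) over dyadic shells gives

$$E\mu(\mathcal S_G(x,t))\le C\int\min\{1,(t/|y-x|)^m\}\,d\mu(y)\le C(x)t^d.$$

Apply Lemma 5 and Theorem 2.

(c) There are at most $n$ candidates. By Hoeffding's inequality, the selected rule has expected error at most that of any fixed candidate plus $C\sqrt{\log n/n}$. Apply Theorem 4. ∎

Under the usual smoothness assumptions, and for $p>2m$, a single neighbor per projection also attains the minimax rate of Yang (1999). The variance calculation parallels the one for singular kernels in Belkin, Rakhlin and Tsybakov (2019).

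**Theorem 7.** *Let $k=1$ and $p>2m$. Suppose that $X$ takes values in $[0,1]^p$, with a density bounded away from zero and infinity, and that $\eta$ is Hölder of order $\beta\in(0,1]$. If $M\asymp n^{2\beta/(2\beta+p)}$ and $N\ge M$, then $EL_n-L^*=O(n^{-\beta/(2\beta+p)})$.*

**Proof of Theorem 7.** Let $R_+$ be the distance from $X$ to its $(M+1)$-th neighbor. Given $X$, the mass $\mu(B(X,R_+))$ has mean $(M+1)/(n+1)$. Hence $E(R_+^p\mid X)\le CM/n$, and the bias is $O((M/n)^{\beta/p})$.

Let $\Omega$ be the event that $B(X,R_+)$ lies in the cube. Markov's inequality, integrated over the distance from $X$ to the boundary, gives $P(\Omega^c)\le C(M/n)^{1/p}$.

On $\Omega$, condition on $X$ and $R_+$. The rescaled district points $U_i=(X_i-X)/R_+$, numbered $1,\dots,M$ in random order, are independent. Their common density on the unit ball is bounded above and below by positive constants. In particular, $P(|GU_i|<t\mid G)\ge ct^m$ for $t\le1$.

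Let $w_i$ be the probability, over $G$, that $U_i$ is selected. By Minkowski's inequality and (2.2),

$$E(w_1^2\mid U_1)^{1/2}\le E\big(e^{-c(M-1)|GU_1|^m}\mid U_1\big)\le\frac{C}{M|U_1|^m}.$$

Since $p>2m$, we have $E|U_1|^{-2m}\le C$. So $E\,\mathbf 1_\Omega\sum W_i^2\le1/N+C/M$, and (2.1) gives $EL_n-L^*\le C\big((M/n)^{\beta/p}+M^{-1/2}\big)$. ∎

## 7 Conclusions

Averaging over projections of a district can take the place of a growing number of neighbors. Among laws $\mu\ll\mathcal H^m$, the only obstruction is a rectifiable component with the same dimension as the projections. Because $k$ can stay fixed, on regular distributions of dimension greater than $m$ the rule is both consistent and resistant to $o(n)$ tight clusters containing $O(n)$ wrong labels. This gives a proof, in that setting, of the advantage over $k$-NN that motivated the method.

For general laws that charge $\mathcal H^m$-null sets, Theorem 2 still applies if there are no atoms, but we have no geometric form of its criterion. Our results also do not cover the variant that rejects directions according to their training error.

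## References

Belkin, M., Rakhlin, A. and Tsybakov, A. B. (2019). Does data interpolation contradict statistical optimality? *Proceedings of AISTATS*.

Biau, G. and Devroye, L. (2010). On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. *Journal of Multivariate Analysis*, 101, 2499–2518.

Biau, G., Devroye, L. and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9, 2015–2033.

Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. *Journal of the Royal Statistical Society B*, 79, 959–1035.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 21–27.

Devroye, L., Györfi, L. and Krzyżak, A. (1998). The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 65, 209–227.

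Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Fraiman, R., Justel, A. and Svarc, M. (2008). Pattern recognition via projection-based $k$-NN rules. Documento de Trabajo 53, Departamento de Matemática, Universidad de San Andrés.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 293–306.

Hall, P. and Samworth, R. J. (2005). Properties of bagged nearest neighbour classifiers. *Journal of the Royal Statistical Society B*, 67, 363–379.

Ho, T. K. (1998). Nearest neighbors in random subspaces. In *Advances in Pattern Recognition*, Lecture Notes in Computer Science 1451, 640–648. Springer.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5, 595–645.

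Wang, Y. and Scott, C. D. (2022). Consistent interpolating ensembles via the manifold-Hilbert kernel. arXiv:2205.09342.

Yang, Y. (1999). Minimax nonparametric classification. Part I: Rates of convergence. *IEEE Transactions on Information Theory*, 45, 2271–2284.
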